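# Containing Self-Selection Bias in Sortition When Participation Probabilities Are Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sortition panel is drawn from a pool of volunteers and must meet demographic quotas. Flanigan, Gölz, Gupta and Procaccia showed how to do this while giving all citizens nearly equal chances of serving, provided each volunteer's participation probability is known. We ask what is possible when these probabilities are only predicted, with relative errors that differ by an unknown factor of at most $\Gamma$. We work in their asymptotic regime of fixed features and many invitations, with a mild extra bound on the spread of participation probabilities. Without quotas, every citizen's chance can be kept within a factor $\Gamma$ of the fair one. We show that quotas amplify the error. An algorithm that sees only the pool, the predictions and the population totals can guarantee a factor $\Gamma^{\varphi}$, where $\varphi$ is the golden ratio, and no smaller exponent is possible. We determine the whole trade-off between the exponents of under- and overrepresentation. We also show that an independent, unlabeled sample of the population removes the amplification. When every feature value is common and the quotas have relative tolerance $\delta$, the sample size at which this happens is of order $1/\delta$.

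## 1 Introduction

What becomes of a fair lottery when its organizers misjudge who is likely to take part? In sortition, a panel of $k$ citizens is chosen at random from a population of $n$. Since most people decline an invitation, organizers invite many, collect the volunteers into a *pool*, and draw from it a panel that meets quotas on features such as age and education.

Flanigan, Gölz, Gupta and Procaccia [1] showed that this process can be *end-to-end fair*: each citizen reaches the panel with probability close to $k/n$. Their algorithm selects a volunteer with probability inversely proportional to her participation probability $q_i$. Their theorem takes the $q_i$ as given. In practice the $q_i$ are predicted from a few features, and the authors name inaccurate predictions as a main risk of the approach.

Suppose that the ratios between true and predicted probabilities vary by a factor $\Gamma$ across citizens. Selecting according to the predictions keeps everyone's chance within a factor $\Gamma$ of $k/n$, but it may miss the quotas by a constant factor. So the organizers must correct the selection probabilities until the quotas hold.

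One might expect this correction to help, since the quotas carry true information about the population. In the experiments of [1], quotas do make the chances more equal than uniform sampling from the pool. But the quotas only say that a correction is needed, and not whose probability was wrong. We ask how much harm the correction must do in the worst case.

### 1.1 Our Techniques and Results

We allow arbitrary individual $q_i$, which may depend on traits that the organizers never observe. Our results are asymptotic, under the conditions in Section 2. The table gives the factor by which a citizen's chance can differ from $k/n$, in either direction.

| Setting | Factor | Optimality |
|---|---|---|
| No quotas | $\Gamma$ | for every $\Gamma$ |
| Quotas | $\Gamma^{\varphi}$, with $\varphi=\frac{1+\sqrt5}{2}$ | in the exponent |
| Quotas, $\Gamma$ known | $\Gamma^{3/2}$ | for every $\Gamma$ |
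| Quotas, large enough background sample | $\Gamma$ | for every $\Gamma$ |

The golden ratio is the symmetric point of a trade-off. For $c_-,c_+\ge1$, without a background sample or knowledge of $\Gamma$, all chances can be kept between $\Gamma^{-c_-}k/n$ and $\Gamma^{c_+}k/n$, up to constant factors, if and only if
$$(c_--1)\,c_+\ge 1 .$$
Our algorithm computes a cap on the upward corrections and then maximizes the lowest correction subject to that cap (Section 3). The matching lower bound uses two populations that have the same totals and produce indistinguishable pools (Section 4).

In [1], a background sample serves to fit a model of participation. We use it without a model (Section 5). Whenever a range of corrections is too narrow for the quotas, linear programming duality yields one statistic that reveals which end of the range is wrong. The sample only has to estimate these statistics.

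Finally, we obtain end-to-end bounds for existing selection objectives (Section 6). Leximin protects against underrepresentation optimally but allows unbounded overrepresentation. Goldilocks lies on the optimal trade-off, at $(c_-,c_+)=(3/2,2)$. Nash welfare and raking can make a citizen's chance an arbitrarily small fraction of $k/n$, for any $\Gamma>1$.

### 1.2 Related Work

Our model and rounding step come from [1], and our concentration lemma adapts its analysis of good pools. We know of no earlier end-to-end guarantee that keeps the quotas under arbitrary bounded errors in the $q_i$.

Later selection algorithms optimize the probabilities of *pool members* [2, 3, 4] or the entropy of the panel [5]. Closest to us are Baharav and Flanigan [4], whose Goldilocks objective controls the lowest and highest probability in the pool together. They show that quotas can force a trade-off between the two, and our hard instances exploit the same conflict. Their benchmark is the observed pool, whereas ours is an unobserved population. Combining two solutions to serve two objectives is also a standard device in scheduling [6].

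Correcting weights to match known totals is called calibration in survey statistics, where bounded corrections are classical [7]. Our error model is akin to the marginal sensitivity model [8]. Dorn and Guo [9] use duality for box-constrained weights in that model to bound treatment effects for a given sensitivity parameter. Gopalan, Reingold, Sharan and Wieder [10] show that maximum-entropy importance weights can be wrong on a set by an arbitrary factor, and they repair this using samples from both distributions. Proposition 8(c) and Theorem 7 are in a similar spirit.

## 2 Model

**Agents.** The population $N$ has $n$ agents. Each feature $f\in F$ assigns a value $f(i)$ to each agent $i$, and $n_{f,v}$ agents have $f(i)=v$. Let $\rho=\max_{f,v}n/n_{f,v}$. A *cell* is the set of agents with a given feature vector.

**Panel Selection Process.** A uniformly random set of $r$ agents is invited. Each recipient $i$ independently joins the pool $P$ with probability $q_i>0$. As in [1], let $q^*=\min_iq_i$ and $\alpha=q^*r/k$.

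The organizers fix a *tolerance* $\delta$. A panel is *valid* if it has $k$ members and, for each $f,v$, its number of members with $f(i)=v$ lies between
$$(1-\delta)\,k\,n_{f,v}/n-|F|\quad\text{and}\quad(1+\delta)\,k\,n_{f,v}/n+|F| .$$
For $\delta=\alpha^{-.49}$, these are the quotas of [1].

**Information.** An algorithm sees $n,r,k,\delta$, the totals $n_{f,v}$, and the pool members with their features and *predictions* $\hat q_i>0$. It returns a valid panel or fails. The predictions may depend on the pool. They have *error at most* $\Gamma$ if always
$$\frac{q_i/\hat q_i}{q_j/\hat q_j}\le\Gamma\qquad\text{for all }i,j\in P .$$
Constant predictions describe organizers who predict nothing, and then $\Gamma$ bounds the self-selection bias itself. Unless stated otherwise, the algorithm does not know $\Gamma$.

Where stated, the algorithm also receives a *background sample* $B$. This consists of the feature vectors of $b$ independent uniform draws from $N$, independent of the pool and the predictions.

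**Guarantees.** A sequence of instances with $n\to\infty$ is *admissible* if the feature-value pairs and $\Gamma$ are fixed and
$$\alpha\to\infty,\qquad \rho\le k,\qquad \alpha^{-.49}\le\delta\to0,\qquad \max_iq_i\le\alpha q^* .$$
The first two conditions are those of [1]. The last is needed only for upper bounds on selection probabilities.

Let $e_i=\frac nk\,\mathbb P[i\in\mathit{Panel}]$, so that perfect fairness means $e_i=1$. An algorithm is *$(c_-,c_+)$-robust with constant $C\ge1$* if, for every $\Gamma$ and every admissible sequence with error at most $\Gamma$,
$$(1-o(1))\,\Gamma^{-c_-}/C\;\le\; e_i\;\le\;(1+o(1))\,C\,\Gamma^{c_+}\qquad\text{uniformly in }i\in N .$$

No algorithm can beat a factor $\Gamma$. Scaling one agent's $q_i$, with the predictions unchanged, scales $e_i$ by the same factor, because nothing changes conditioned on $i\in P$. Under exact predictions some agent has $e_i\le1$, and dividing her $q_i$ by $\Gamma$ gives $e_i\le1/\Gamma$.

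## 3 Sampling Algorithm

**Theorem 1.** *Let $c_+\ge1$ and $c_-=1+1/c_+$. There is a $(c_-,c_+)$-robust algorithm that uses no background sample and runs in time polynomial in $|P|$ and $1/\delta$. Its constant is $2$ in general, and $1$ if $c_+\ge\varphi$. In particular, for $c_+=\varphi$, on every admissible sequence with error at most $\Gamma$,*
$$(1-o(1))\,\Gamma^{-\varphi}\,\frac kn\;\le\;\mathbb P[i\in\mathit{Panel}]\;\le\;(1+o(1))\,\Gamma^{\varphi}\,\frac kn\qquad\text{for all }i\in N.$$

For $\Gamma=1$ this recovers the guarantee of [1]. As there, we first assign marginal probabilities and then round them. All proofs are in the appendix.

### 3.1 Algorithm Part I: Capping the Corrections

Define the *ideal* and *predicted* marginals by
$$\pi^*_i=k\,\frac{1/q_i}{\sum_{j\in P}1/q_j},\qquad \hat\pi_i=k\,\frac{1/\hat q_i}{\sum_{j\in P}1/\hat q_j}.$$
Let $L^*$ and $U^*$ be the smallest and largest ratio $\pi_i^*/\hat\pi_i$. Both vectors sum to $k$, so
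$$1/\Gamma\le L^*\le1\le U^*\le\Gamma\qquad\text{and}\qquad U^*/L^*\le\Gamma. \tag{1}$$

For a function $g$ of the features, write $\pi[g]=\frac1k\sum_{j\in P}\pi_jg(j)$. Write $N[g]$ and $B[g]$ for its averages over the population and the background sample. Let $\chi_{f,v}(j)=\frac{n}{n_{f,v}}\mathbf 1\{f(j)=v\}$. The marginals that respect the quotas form the polytope
$$\mathcal K=\Big\{\pi\in[0,1]^P:\ \textstyle\sum_j\pi_j=k,\ \ |\pi[\chi_{f,v}]-1|\le\delta\ \text{ for all }f,v\Big\}.$$

**Typical Pools.** Let $\mathcal H$ consist of the functions $\sum_{f,v}u_{f,v}\chi_{f,v}$ with $\|u\|_1\le1$. Write $h^+$ and $h^-$ for the positive and negative parts of $h$. A pool is *typical* if
$$\Big|\sum_{j\in P}1/q_j-r\Big|\le\delta r\qquad\text{and}\qquad\big|\pi^*[h^+]-N[h^+]\big|\le\delta/32\ \text{ for all }h\in\mathcal H .$$

**Lemma 2.** *On an admissible sequence, the pool is typical with probability $1-e^{-\Omega(\alpha^{.02})}$, also conditioned on $i\in P$ for any agent $i$. For large $n$, every typical pool has $\pi^*\in\mathcal K$.*

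**Choosing the Marginals.** Call a pair $(L,U)$ with $0<L\le1\le U$ *feasible* if some $\pi\in\mathcal K$ satisfies $L\hat\pi\le\pi\le U\hat\pi$. The feasible pairs form a convex set. On a typical pool this set contains $(L^*,U^*)$, but the algorithm does not know where. The next lemma lets it hedge between any two candidates.

Set $y=c_+-1$ and $x=1/(1+y)$. Let $C=1$ if $y\ge x$, which means $c_+\ge\varphi$, and let $C=2$ otherwise.

**Lemma 3.** *For any two feasible pairs $(L_1,U_1)$ and $(L_2,U_2)$, some convex combination $(L,U)$ of them satisfies*
$$L\ge L_1\,(U_1/L_1)^{-x}\qquad\text{and}\qquad U\le C\,U_2\,(U_2/L_2)^{y}.$$

The algorithm takes two steps.

1. For each $L=(1+\delta)^{-j}$ with $0\le j\le\lceil\delta^{-2}\rceil$, find the least $U$ for which $(L,U)$ is feasible. Let the *cap* $M$ be the least value of $C\,U\,(U/L)^y$ among these pairs. Fail if there is no such pair.
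2. Choose $\pi\in\mathcal K$ to maximize $\min_i\pi_i/\hat\pi_i$, subject to $\pi\le M\hat\pi$.

Both steps only require solving linear programs.

### 3.2 Algorithm Part II: Rounding

**Lemma 4** ([1, Lemma 3], in the general form given in its Appendix B.4). *Given $\pi\in[0,1]^P$ with sum $k$, one can sample in polynomial time a set of exactly $k$ pool members that contains each $i$ with probability $\pi_i$. For each $f,v$, its number of members with $f(i)=v$ is always within $|F|$ of $\sum_{i:f(i)=v}\pi_i$.*

Thus every $\pi\in\mathcal K$ is realized by a lottery over valid panels.

## 4 Limits of Sampling from the Pool

The trade-off in Theorem 1 cannot be improved, whatever the running time.

**Theorem 5.** *Let $c_-,c_+\ge1$ with $(c_--1)c_+<1$. No algorithm without a background sample is $(c_-,c_+)$-robust with any constant, even for two binary features and constant predictions. With four binary features and $\rho\to2$, the same holds for algorithms that receive a background sample of size $b=b(\delta)=o(1/\delta)$.*

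With two binary features, the quotas fix the difference between the seats of cells $00$ and $11$. Suppose that the pool has many volunteers from $00$ and few from $11$. Perhaps both cells are small and the people in $00$ are eager, in which case both deserve few seats. Or perhaps both are large and the people in $11$ are reluctant, in which case both deserve many. Either choice is wrong in one of these worlds, and the mistake compounds with hidden variation inside the cells.

Knowing the size of the error helps, but it does not remove the amplification.

**Theorem 6.** *Fix $\Gamma>1$, and consider admissible sequences with error at most $\Gamma$. A polynomial-time algorithm that knows $\Gamma$ guarantees $(1-o(1))/D\le e_i\le(1+o(1))D$ for $D=\Gamma^{3/2}$. No algorithm without a background sample guarantees this for any $D<\Gamma^{3/2}$.*

## 5 Using a Background Sample

**Theorem 7.** *Consider admissible sequences with a background sample of size $b$, where $b\delta/\rho\to\infty$. There is an algorithm, running in time polynomial in $|P|$ and $b$, that is $(1,1)$-robust with constant $1$ on these sequences.*

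For bounded $\rho$, Theorems 5 and 7 locate a threshold. The optimal symmetric exponent is $\varphi$ when $b\ll1/\delta$ and $1$ when $b\gg1/\delta$.

Put $\tau=\delta/4$ and $\varepsilon=(b\delta/\rho)^{-1/2}$. The algorithm starts from $L=U=1$ and repeats the following steps.

1. Fail if $U>1/\varepsilon$ or $L<\varepsilon$.
2. Look for $\pi$ with $L\hat\pi\le\pi\le U\hat\pi$ and $|\pi[\chi_{f,v}]-1|\le\tau$ for all $f,v$. If there is one, rescale it to have sum $k$ and stop. Round it by Lemma 4, or fail if an entry exceeds $1$.
3. Otherwise, linear programming duality gives $h\in\mathcal H$ with
$$U\,\hat\pi[h^+]-L\,\hat\pi[h^-]<N[h^+]-N[h^-]-\tau. \tag{2}$$
If $U\hat\pi[h^+]<(1+\varepsilon)B[h^+]-\tau/2$, multiply $U$ by $1+\varepsilon$. If not, divide $L$ by $1+\varepsilon$.

Inequality (2) says that $U$ is too low for the agents with positive $h$, or that $L$ is too high for those with negative $h$. The population totals determine only the difference $N[h^+]-N[h^-]$, so they cannot tell which. The sample estimates $N[h^+]$ on its own. As a result, the range $[L,U]$ never grows appreciably beyond the true range $[L^*,U^*]$.

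## 6 Existing Objectives

We can replace Part I by a known objective, applied to the corrections $w_i=\pi_i/\hat\pi_i$ and optimized over $\mathcal K$. For constant predictions, these are the usual objectives on the pool.

**Proposition 8.** *On admissible sequences with error at most $\Gamma$, the following hold.*

*(a) Maximizing $\min_iw_i$, as Leximin does, gives $e_i\ge(1-o(1))/\Gamma$. But $\max_ie_i$ can exceed any constant already for $\Gamma=16$.*

*(b) Minimizing $\max_iw_i+1/\min_iw_i$, the Goldilocks objective, is $(3/2,2)$-robust with constant $2$. Neither exponent can be lowered.*

*(c) Let $\psi$ be strictly convex and differentiable on $(0,\infty)$, with $\psi(0)$ defined as its limit. For any $\Gamma>1$ and $\xi>0$, there is a sequence with two features on which minimizing $\sum_i\hat\pi_i\psi(w_i)$ gives $e_i\le\xi+o(1)$ for some agent.*

Part (c) covers Nash welfare ($\psi=-\ln w$), raking ($\psi=w\ln w$) and least squares. The number of feature values in it depends on $\Gamma$ and $\xi$.

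## 7 Discussion

Population totals suffice to set quotas, but they do not suffice to enforce them without amplifying prediction errors. Our results therefore give organizers a reason to keep individual survey records, and to withhold some of them when training predictions.

The end-to-end guarantees are asymptotic, and we have not tested the algorithms on real pools. Lemma 3, by contrast, uses only convexity, so on a single pool it also applies to lotteries under exact quotas. The optimality of $\varphi$ concerns growth in $\Gamma$. At a fixed $\Gamma$, our bounds for algorithms that do not know it are $\Gamma^{3/2}$ from below and $\Gamma^\varphi$ from above. Finally, $\Gamma$ is set by the worst prediction, and it would be useful to have guarantees that tolerate a few outliers.

# Appendix

Throughout, $n$ is sufficiently large. Irrational parameters are rounded within a factor $1+o(1)$, and the cap $M$ is rounded upward.

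## A Supplementary Material for Section 3

### A.1 Proof of Lemma 2

The set $\mathcal H$ is closed under negation and contains each $\chi_{f,v}$. It also contains the constant $1=\sum_v\frac{n_{f,v}}n\chi_{f,v}$, for any one feature $f$. Every $g=h^+$ with $h\in\mathcal H$ satisfies $0\le g\le\rho\le k$ and $N[g]\le1$.

Put $\eta=\alpha^{-.49}/1000$ and $S[g]=\frac1r\sum_{j\in P}g(j)/q_j$. Each term $g(j)/q_j$ is at most $k/q^*=r/\alpha$.

Fix $g$ and condition on $i\in P$. Then $rS[g]=g(i)/q_i+X$, where $X$ sums independent variables $Y_j\in[0,r/\alpha]$ with means $g(j)$ over a uniformly random set of $r-1$ other agents. Since $1\le k\le r/\alpha$,
$$\mathbb EX=\tfrac{r-1}{n-1}\big(nN[g]-g(i)\big)\in\big[\,rN[g]-2r/\alpha,\ rN[g]\,\big].$$
By Maclaurin's inequality, for every real $\theta$,
$$\mathbb Ee^{\theta X}\le\Big(\tfrac1{n-1}\textstyle\sum_{j\ne i}\mathbb Ee^{\theta Y_j}\Big)^{r-1}.$$
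So Bernstein's inequality applies as it does for independent draws, and gives $\mathbb P[|X-\mathbb EX|\ge\eta r]\le2e^{-\eta^2\alpha/3}$. Outside this event, $|S[g]-N[g]|\le\eta+3/\alpha\le2\eta$. Without conditioning, the same argument applies with mean exactly $rN[g]$.

Let $d$ be the number of feature-value pairs. Take a union bound over the $\chi_{f,v}$ and over an $\eta$-net of the $\ell_1$ unit ball of size at most $(3/\eta)^d$. The total failure probability is $e^{-\Omega(\alpha^{.02})}$.

Suppose that none of these events occurs, so that $S[\chi_{f,v}]\le2$. Changing the coefficients of $h$ from $u$ to $u'$ changes $h^+$ pointwise by at most $\sum_{f,v}|u_{f,v}-u'_{f,v}|\chi_{f,v}$. Hence $|S[h^+]-N[h^+]|\le5\eta$ for all $h\in\mathcal H$. Taking $h=1$ gives the first condition of typicality. The second follows from $\pi^*[g]=S[g]/S[1]$, which differs from $N[g]$ by at most $10\eta/(1-5\eta)\le\delta/32$.

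On a typical pool,
$$\pi^*_j=(1\pm o(1))\frac{k}{rq_j}\le\frac{1+o(1)}{\alpha}. \tag{3}$$
Together with the second condition for $h=\chi_{f,v}$, this shows that $\pi^*\in\mathcal K$. ∎

### A.2 Proof of Lemma 3

Let $\sigma=\ln(L_1/L_2)$ and $\omega=\ln(U_1/U_2)$. Since $L_1\le1\le U_2$,
$$U_1/L_1\ge e^\omega\qquad\text{and}\qquad U_2/L_2\ge e^\sigma .$$
If $\omega\le0$, the first pair works. If $\omega>0$ and $\sigma\le x\omega$, the second pair works. So assume $0<x\omega<\sigma$. It now suffices to achieve
$$L\ge L_1e^{-x\omega}\qquad\text{and}\qquad U\le C\,U_2e^{y\sigma}.$$
Because $1-x=xy$, we have
$$(1-x)\,\omega\le y\sigma. \tag{4}$$
Let $\theta$ denote the weight on the first pair.

*Case $C=2$.* Take $\theta=e^{-x\omega}$. Then $L\ge\theta L_1$, and by (4), $U\le U_2(1+e^{(1-x)\omega})\le2U_2e^{y\sigma}$.

*Case $C=1$, where $y\ge x$.* If $\omega\le y\sigma$, take $\theta=1$. Otherwise take $\theta=(e^{y\sigma}-1)/(e^\omega-1)\in(0,1)$, which gives $U=U_2e^{y\sigma}$. Put $u=\sigma-x\omega>0$. Since $L=L_2(1+\theta(e^\sigma-1))$, the required bound $L\ge L_2e^u$ is equivalent to
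$$\Phi(u)+\Phi(\omega)\le\Phi(y\sigma)+\Phi(\sigma),\qquad\text{where }\Phi(z)=\ln(e^z-1).$$
The function $\Phi$ is increasing and concave on $(0,\infty)$. Let $m_1\le m_2$ be the numbers $y\sigma$ and $\sigma$ in order. From $\omega>y\sigma$ and $x\le\min(y,1)$, we get
$$u<(1-xy)\sigma=x\sigma\le m_1.$$
From (4), we get $u+\omega\le m_1+m_2$. Therefore
$$\Phi(\omega)-\Phi(m_2)\le\Phi(m_2+m_1-u)-\Phi(m_2)\le\Phi(m_1)-\Phi(u),$$
by monotonicity and then concavity. ∎

### A.3 Proof of Theorem 1

We first record how a bound on typical pools becomes an end-to-end bound.

**Lemma 9.** *Let $D_-,D_+>0$ be constants. Suppose that on every typical pool, an algorithm selects each $i\in P$ with probability between $(1-o(1))D_-\pi_i^*$ and $(1+o(1))D_+\pi_i^*$. Then $(1-o(1))D_-\le e_i\le(1+o(1))D_+$.*

*Proof.* We have $e_i=\frac{rq_i}{k}\,\mathbb P[i\in\mathit{Panel}\mid i\in P]$. By Lemma 2 and (3), the contribution of typical pools lies in the stated range. Since $rq_i/k\le\alpha^2$, the other pools contribute between $0$ and $\alpha^2e^{-\Omega(\alpha^{.02})}=o(1)$. ∎

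Now fix a typical pool, so that $(L^*,U^*)$ is feasible. By (1), rounding $L^*$ down to a power of $1+\delta$ gives a value considered in Step 1. Hence $M\le(1+o(1))\,C\,U^*\Gamma^y$.

Apply Lemma 3 with $(L^*,U^*)$ as the first pair and the pair that defines $M$ as the second. It shows that Step 2 has value at least $L^*\Gamma^{-x}$. Using $L^*\hat\pi\le\pi^*\le U^*\hat\pi$ and (1), the output satisfies
$$\pi\ge L^*\Gamma^{-x}\hat\pi\ge\Gamma^{-1-x}\pi^*\qquad\text{and}\qquad\pi\le M\hat\pi\le(1+o(1))\,C\,\Gamma^{1+y}\pi^* .$$
Lemmas 4 and 9 complete the proof. ∎

## B Supplementary Material for Section 4

### B.1 Indistinguishable Populations

Our constructions use constant predictions and finitely many fixed participation probabilities. Let $\delta\to0$ and $k=\lceil1/\delta\rceil$. Choose $r$ so large that $\alpha^{-.49}\le\delta$ in both populations being compared. Choose $n\ge r^3$ so that all stated shares correspond to whole numbers of agents. The resulting sequences are admissible and have $r^2/n\le\delta$. Every valid panel meets each proportional count up to $O(\delta k)$.

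We give the agents uniformly random names. A guarantee that holds on every admissible sequence holds for the worst naming at each $n$, and so also on average over namings. The *volunteer mass* of a set $G$ is $m_G=\frac1n\sum_{i\in G}q_i$.

**Lemma 10.** *Suppose that two populations have the same size, the same totals, and the same volunteer mass $m_X$ in each cell $X$. For any algorithm without a background sample, there are numbers $z_X$ such that, in either population, each set $G\subseteq X$ holds an expected share $z_X\,m_G/m_X\pm r^2/n$ of the panel.*

*Proof.* Send the invitations with replacement instead, and attach distinct random names to them. This changes the process by at most $r^2/n$ in total variation. Each invitation now independently produces a volunteer from $X$ with probability $m_X$. So the algorithm's input has the same law in both populations. Given this input, a volunteer from $X$ belongs to $G$ with probability $m_G/m_X$. ∎

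### B.2 Proof of Theorem 5

**Two features.** Fix integers $s,t\ge2$ and put $a=\frac12(1/s+1/t)$. We measure population and panel shares in units of $1/8$. An agent with *rate* $\lambda$ has $q_i=\lambda/s$. The two populations are as follows.

| Cell | Share in world I | Share in world II | Share times average rate |
|---|---|---|---|
| $00$ | $1/s$ | $1+1/s$ | $1$ |
| $11$ | $1/t$ | $1+1/t$ | $1/t$ |
| $01$ and $10$, each | $4-a$ | $3-a$ | $4$ |

The totals agree in the two worlds, and the last column makes the volunteer masses agree. Rates are constant within cells, with one exception in each world.

- In world I, cell $11$ contains a group $G_{\rm I}$ with share $1/(2st)$ and rate $s$. It carries half of the cell's volunteer mass. The rest of the cell has rate $1/(2-1/s)$. All rates in this world lie in $[1/2,s]$, so the error is at most $2s$.
- In world II, cell $00$ contains a group $G_{\rm II}$ with share $1/2$ and rate $1/t$. It carries a $1/(2t)$ fraction of the cell's volunteer mass. The rest of the cell has a rate in $[3/4,2]$. All rates in this world lie in $[1/(2t),2]$, so the error is at most $4t$.

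Take the $z_X$ from Lemma 10, in units of $1/8$, and pass to a subsequence on which they converge. In the limit, the average of $e_i$ is $st\,z_{11}$ over $G_{\rm I}$ and $z_{00}/t$ over $G_{\rm II}$. A robust algorithm with constant $C$ must therefore satisfy
$$z_{00}/t\ge(4t)^{-c_-}/C\qquad\text{and}\qquad st\,z_{11}\le C\,(2s)^{c_+}. \tag{5}$$

On any panel, the seats of $00$ minus the seats of $11$ equal the number of members with first feature $0$ minus the number with second feature $1$. For a valid panel this difference is $1/s-1/t+o(1)$ in our units, and when the algorithm fails it is $0$. Hence
$$z_{11}\ge z_{00}-1/s. \tag{6}$$

Choose $s=\lceil2\cdot4^{c_-}C\,t^{c_--1}\rceil$. The first inequality in (5) gives $z_{00}\ge2/s$, so (6) gives $z_{11}\ge1/s$. The second inequality in (5) then yields
$$t\le C(2s)^{c_+}=O\big(t^{(c_--1)c_+}\big).$$
This is false for large $t$.

**A small background sample.** Let $\zeta=1/\lceil\sqrt{(b+1)/\delta}\,\rceil$. Then $\zeta\to0$, $\delta=o(\zeta)$ and $b\zeta\to0$. Let a $\zeta$ fraction of the population, the *core*, be a copy of world I or world II. A core agent from cell $uv$ gets the feature vector $(0,1,u,v)$. All other agents have rate $1$ and are split equally between $(0,0,0,0)$ and $(1,1,1,1)$. The two worlds still have equal totals and volunteer masses, and the error bounds are unchanged.

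Let $Z_j$ count the panel members whose $j$th feature is $1$. The core has $Z_2-Z_1$ seats, and the seats of $00$ minus those of $11$ equal $Z_1+Z_2-Z_3-Z_4$. The quotas fix both quantities up to $O(\delta k)=o(\zeta k)$. In particular, the core always has $O(\zeta k)$ seats.

The background sample meets the core with probability at most $b\zeta=o(1)$. This event therefore affects the expected seats of any part of the core by only $o(\zeta k)$. Conditioned on missing the core, the sample has the same law in both worlds. We apply Lemma 10 for each fixed value of the sample and average. Its error term is $r^2/n=o(\zeta)$. So (5) and (6) hold with shares measured in units of $\zeta/8$, and the same contradiction follows. ∎

### B.3 Proof of Theorem 6

**Upper bound.** Let $I$ be the set of $U\in[1,\Gamma]$ for which $(U/\Gamma,U)$ is feasible. This is an interval whose endpoints can be found by linear programming. On a typical pool it contains $U^*$, by (1).

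Let $U$ be the geometric mean of the endpoints, and round a corresponding $\pi\in\mathcal K$. Then $U/U^*\in[\Gamma^{-1/2},\Gamma^{1/2}]$. Moreover, $\pi_i/\hat\pi_i\in[U/\Gamma,U]$ and $\pi_i^*/\hat\pi_i\in[U^*/\Gamma,U^*]$. So $\pi_i/\pi_i^*\in[\Gamma^{-3/2},\Gamma^{3/2}]$, and Lemma 9 applies.

**Lower bound.** Fix a rational $g\in(1,\Gamma)$ and a small rational $\eta>0$. Let $q_i$ be the agent's rate divided by $g$. Cells $01$ and $10$ share the remaining population equally.

- In world I, cells $00$ and $11$ each have share $\eta$, with rates $g$ and $1$. The other cells have rate $(1-2g\eta)/(1-2\eta)$.
- In world II, cells $00$ and $11$ each have share $g\eta$, with rates $1$ and $1/g$. The other cells have rate $1$.

The totals and volunteer masses agree, and both errors are at most $\Gamma$ when $\eta$ is small. By Lemma 10 and the quotas, along a subsequence both cells have the same limiting expected panel share $z$ in both worlds.

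In world II, for some naming, some agent in $00$ has $e_i\le z/(g\eta)+o(1)$. Lower her rate to $1/g$. This keeps the error at most $\Gamma$ and divides $e_i$ by $g$, so $1/D\le z/(g^2\eta)$.

In world I, for some naming, some agent in $11$ has $e_i\ge z/\eta-o(1)$. Raising her rate to $g$ shows in the same way that $D\ge gz/\eta$. Together these give $D^2\ge g^3$. Now let $g\to\Gamma$. ∎

## C Supplementary Material for Section 5

### Proof of Theorem 7

**The algorithm is well defined.** If Step 2 finds no $\pi$, then
$$\min_{L\hat\pi\le\pi\le U\hat\pi}\ \max_{h\in\mathcal H}\ \big(N[h]-\pi[h]\big)>\tau .$$
Exchanging minimum and maximum gives an $h$ satisfying (2), since the largest value of $\pi[h]$ on the box is $U\hat\pi[h^+]-L\hat\pi[h^-]$. We compute $h$ by a deterministic linear programming solver, without looking at $B$. Step 1 limits the loop to $O(\varepsilon^{-1}\ln(1/\varepsilon))$ rounds.

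If Step 2 succeeds, then $|\pi[1]-1|\le\tau$. After rescaling, each $\pi[\chi_{f,v}]$ therefore lies in $[\frac{1-\tau}{1+\tau},\frac{1+\tau}{1-\tau}]\subseteq[1-\delta,1+\delta]$. So every returned panel is valid.

**The sample is accurate.** Fix a typical pool and its predictions. At most $O(\varepsilon^{-4})$ pairs $(L,U)$ can reach Step 3, and each determines its $h$ independently of $B$.

For one such $h$, put $m=N[h^+]$ and $z=\varepsilon m/2+\tau/16$. We have $0\le h^+\le\rho$ and $m\le2z/\varepsilon$. Bernstein's inequality gives
$$\mathbb P\big[|B[h^+]-m|\ge z\big]\le2\exp\Big(-\frac{bz^2}{2\rho m+2\rho z/3}\Big)\le2\exp\Big(-\frac{bz\varepsilon}{5\rho}\Big)\le2e^{-1/(320\varepsilon)} .$$
Hence, except with probability $o(\varepsilon)$, all these $h$ satisfy
$$N[h^+]-\tau/8\;\le\;(1+\varepsilon)B[h^+]\;\le\;(1+2\varepsilon)N[h^+]+\tau/8. \tag{7}$$

**The range stays close to the true one.** Assume (7). By typicality, $\pi^*[h^\pm]$ is within $\tau/8$ of $N[h^\pm]$. If Step 3 raises $U$, then before the update
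$$U\hat\pi[h^+]<(1+2\varepsilon)N[h^+]-3\tau/8\le(1+2\varepsilon)\pi^*[h^+]\le(1+2\varepsilon)U^*\hat\pi[h^+].$$
So $U<(1+2\varepsilon)U^*$ at that point.

If Step 3 lowers $L$, then $U\hat\pi[h^+]\ge N[h^+]-5\tau/8$. Substituting this into (2) gives
$$L\hat\pi[h^-]>N[h^-]+3\tau/8>\pi^*[h^-]\ge L^*\hat\pi[h^-].$$
So $L>L^*$ before the update.

Thus $L\ge L^*/(1+\varepsilon)$ and $U\le(1+\varepsilon)(1+2\varepsilon)U^*$ hold throughout. By (1), Step 1 never fails. The loop therefore ends in Step 2, with
$$(1-o(1))\,\pi^*/\Gamma\le\pi\le(1+o(1))\,\Gamma\pi^* .$$
By (3), all entries of $\pi$ are at most $1$.

If (7) does not hold, Step 1 still ensures that any output satisfies $\pi\le2\hat\pi/\varepsilon\le2\Gamma\pi^*/\varepsilon$. This case has probability $o(\varepsilon)$, so it adds only $o(\pi_i^*)$ to the selection probability of agent $i$. Lemma 9 completes the proof. ∎

## D Supplementary Material for Section 6

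### Proof of Proposition 8

**(a)** On a typical pool, $\min_iw_i\ge L^*$, so $\pi\ge\pi^*/\Gamma$. The lower-bound half of Lemma 9 gives the first claim. In the two-feature instance of Appendix B.2, this guarantee forces $z_{00}\ge1/4$. With $s=8$, (6) gives $z_{11}\ge1/8$. World I then has error at most $16$, while the limiting average of $e_i$ over $G_{\rm I}$ is at least $t$. Here $t$ is arbitrary.

**(b)** On a typical pool, let $L$ and $U$ be the extreme corrections of the optimum. Comparing with $\pi^*$ gives $U\le U^*+1/L^*$. Hence $U/L^*\le2\Gamma^2$, by (1).

Mixing the optimum with $\pi^*$, with weight $\theta$ on $\pi^*$, gives objective value at most $U+\theta U^*+1/(\theta L^*)$. By optimality, $1/L\le\theta U^*+1/(\theta L^*)$. Taking $\theta=\Gamma^{-1/2}$ yields
$$U^*/L\le\theta\Gamma^2+\Gamma/\theta=2\Gamma^{3/2}.$$
Lemma 9 gives robustness. Since $(3/2-1)\cdot2=1$, Theorem 5 shows that neither exponent can be lowered.

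**(c)** Choose a rational $\gamma\in(0,1)$ with $\frac{1+\gamma}{1-\gamma}\le\Gamma$. By strict convexity, we can choose $m\ge2$ so large that
$$m\,\psi'(1-\gamma/2)-(m-1)\,\psi'(1+\gamma/2)-\psi'(\xi)<0. \tag{8}$$
Take two features with $m$ values each, constant predictions, and a small rational $\eta>0$. The nonempty cells are the following.

| Cells $X$ | $p_X$ | $w_X^*$ |
|---|---|---|
| $(j,j)$ for $j\le m$ | $1/(2m)$ | $1-\gamma$ |
| $(j,j+1)$ for $j<m$ | $(1/2-\eta)/(m-1)$ | $1+\gamma$ |
| $(m,1)$ | $\eta$ | $1+\gamma$ |

Cell $X$ has population share $p_Xw_X^*$ and participation probability $(1-\gamma)/w_X^*$. Choose $k,r,n$ as in Appendix B.1. With probability $1-o(1)$, the pool is typical, $k/|P|=o(1)$, and the pool's cell shares are $p_X+o(1)$. Fix such a pool. By strict convexity and symmetry, the optimal corrections are constant on cells.

Viewed as edges between feature values, the cells form a single cycle. The quotas therefore force the seat shares to differ from the population shares by $\theta+o(1)$ on the diagonal cells and by $-\theta+o(1)$ on the others, for some $\theta$. Cell $(m,1)$ has a nonnegative seat share, so $\theta\le2\eta+o(1)$. For small enough $\eta$, it follows that $w\le1-\gamma/2$ on the diagonal cells and $w\ge1+\gamma/2$ on the cells $(j,j+1)$.

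Suppose that $w\ge\xi$ on cell $(m,1)$. Add a small equal amount of seat mass to each diagonal cell, and remove the same amount from each other cell. This preserves all totals. It also stays in $\mathcal K$, since all marginals are $o(1)$. By (8) and convexity, it lowers the objective, which is a contradiction.

So the expected seat share of cell $(m,1)$ is at most $\xi\eta+o(1)$, while its population share exceeds $\eta$. Some member of the cell therefore has $e_i\le\xi+o(1)$. ∎
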